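# The size of the doubly robust Anderson–Rubin test with proportionally many covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper derives the limiting rejection probability of the unregularized doubly robust Anderson–Rubin test for the local average treatment effect (LATE) when the number of covariates is proportional to the sample size. The limit is neither monotone nor continuous in the dimension. As the dimension rises toward the threshold at which the instrument becomes linearly separable, the size returns to its nominal level and the local power disappears. Just past the threshold, the size of a 5 percent test jumps to at least 32 percent under homoskedasticity, and to 62 percent when the instrument is a fair coin. Clipping the propensity score removes the jump by spreading the distortion below the threshold. The proofs rest on a reflection argument that describes a least squares fit and a logit fit computed from the same sample.

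## 1 Introduction

We determine the limiting distribution of the doubly robust Anderson–Rubin (AR) statistic for the LATE when $p$ covariates and $N$ observations satisfy $p/N\to\tau\in(0,1)$. The nuisance functions are fitted by logit and least squares, with no penalty and no sample splitting.

Ma (2023) uses such a test as the benchmark for an orthogonalized AR test based on the Lasso. In that paper's simulations, the benchmark's null rejection rate climbs from 0.07 to 0.99 as $p$ grows, which suggests a distortion that builds up steadily through overfitting. We ask what curve these rejection rates converge to.

The curve is far from a steady climb. Consider a fair-coin instrument and homoskedastic errors. The size of a 5 percent test first rises, to about 7 percent near $\tau=0.2$. It then falls, and it converges to exactly 5 percent as $\tau\uparrow1/2$. At $\tau=1/2$ it jumps to 62.4 percent.

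In general the break occurs at the ratio $\tau^*$ beyond which a hyperplane separates the two instrument groups. Just below $\tau^*$, a small share of badly misclassified units receives enormous inverse probability weights. These units dominate both the numerator and the variance estimator, so the statistic is correctly normalized. The cost is power: the variance of the numerator grows like $\exp\{(\tau^*-\tau)^{-2+o(1)}\}$. Just above $\tau^*$, the logit fits perfectly, every weight equals one, and the variance estimator is far too small.

The main difficulty is that the weights are unbounded nonlinear functions of the design matrix that also produces the least squares residuals. We show that a reflection fixing the logit's index and residual vectors changes the law of the design by a factor $e^{o(N)}$. This factor is too small to overcome concentration on the sphere. The argument needs no bound on the weights or on their derivatives.

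### 1.1 Relations to the Literature

The statistic combines the test of Anderson and Rubin (1949) with the score of Tan (2006). Ma (2023) and Smucler, Lanni and Masip (2025) study it with consistent nuisance estimators. When the treatment equals the instrument, it is the squared $t$-statistic of the augmented inverse probability weighted (AIPW) estimator, whose sensitivity to extreme weights is documented by Kang and Schafer (2007).

The closest results are those of Yadlowsky (2022) and Jiang, Mukherjee, Sen and Sur (2025), who establish variance inflation for AIPW under proportional asymptotics. The central limit theorem of Jiang et al. fits the two nuisance functions on separate folds and evaluates the score on a third. See also McGrath et al. (2025). We treat the studentized statistic when every step uses the same observations. We also allow a misspecified logit and cover both sides of the threshold, together with a bound at the threshold itself. Celentano and Montanari (2024) and Celentano and Wainwright (2023) analyze pairs of regressions on one sample by conditional Gaussian comparison, in order to construct debiased estimators.

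The separation threshold is due to Cover (1965) and Candès and Sur (2020). The limit of the logit fit is due to Sur, Chen and Candès (2019) and Sur and Candès (2019). Lemmas A.2 and A.3 adapt these known results to our setting, using the variational approach of Montanari et al. (2019) and Bellec and Koriyama (2025). The new tool is Lemma A.4. It starts from a Kac–Rice change of variables, a technique applied to empirical risk minimization by Asgari, Montanari and Saeed (2025).

### 1.2 Outline

Section 2 defines the test. Section 3 states the results. Section 4 evaluates the limits numerically, and Section 5 concludes. All proofs are in the appendix.

## 2 Overview

### 2.1 Notation and Target Parameter

We observe $N$ independent copies of $(Y,D,Z,X)$, with a binary treatment $D$, a binary instrument $Z$ and $X\in\mathbb R^p$. Under the conditions of Imbens and Angrist (1994), imposed given $X$, the LATE is $\theta=E[Y(1)-Y(0)\mid D(1)>D(0)]$. Let $B_N$ be the share of compliers.

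To test $\theta=\theta_0$, put $U=Y-\theta_0D$ and $s=2Z-1$. We write $\Lambda$ and $\Phi$ for the logistic and normal distribution functions, and $z=\Phi^{-1}(1-\alpha/2)$. For $\varepsilon\in[0,1/2)$, let $[x]_\varepsilon$ be $x$ clipped to $[\varepsilon,1-\varepsilon]$. The choice $\varepsilon=0$ means no clipping.

### 2.2 Inference Procedure

**Algorithm 2.1** (Unregularized doubly robust AR test).

*Step 1.* Fit a logit of $Z$ on $(1,X)$, with fitted index $\hat\eta_i$. Set $\hat H_i=s_i/[\Lambda(s_i\hat\eta_i)]_\varepsilon$. If the sample is separated, set $\hat H_i=s_i/(1-\varepsilon)$.

*Step 2.* Regress $U$ on $(1,Z,X)$ by least squares. Let $\hat\beta_Z$ be the coefficient on $Z$ and $\hat u_i$ the residuals.

*Step 3.* Let $\bar\psi$ and $\hat\Omega$ be the sample mean and variance of $\hat\psi_i=\hat\beta_Z+\hat H_i\hat u_i$. Reject if $AR=N\bar\psi^2/\hat\Omega$ exceeds $z^2$.

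The rule for separated samples is the limit of $\hat H_i$ along every sequence that maximizes the likelihood. The score $\hat\psi_i$ is that of Ma (2023) with a linear probability first stage, one of the variants allowed there.

### 2.3 A Corrected Statistic

Let $\Pi$ be the projection onto the columns of $(1,X)$, and let $M=I-\Pi$. As with other AIPW estimators based on regression (Chattopadhyay and Zubizarreta, 2023), $\bar\psi$ is linear in the outcomes. Since $\hat\beta_Z=2s'MU/s'Ms$ and $\hat u=M(U-Z\hat\beta_Z)$,

$$
\bar\psi=\frac{w'U}{N},\qquad w=M(\hat H+\hat cs),\qquad \hat c=\frac{2N-\hat H'Ms}{s'Ms}.\tag{2.1}
$$

A many-covariate variance estimator in the spirit of Cattaneo, Jansson and Newey (2018) then gives

$$
AR^c=\frac{N\bar\psi^2}{\hat V},\qquad \hat V=\frac1{N(1-p/N)^2}\sum_iw_i^2\Big(\hat u_i^2-\frac p{N^2}\sum_j\hat u_j^2\Big).
$$

## 3 Theory

**Assumption 3.1** (Design).

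(i) $X\sim N(0,\Sigma_N)$ with $\Sigma_N$ positive definite, and $p/N\to\tau\in(0,1)$.

(ii) There is a vector $\xi\sim N(0,I_k)$ of linear functions of $X$ such that $\mathbb P(Z=1\mid X)=\pi(\xi)$. The integer $k$ and the measurable function $\pi:\mathbb R^k\to(0,1)$ do not depend on $N$.

**Assumption 3.2** (Outcome). For some $\beta_0$ and $\beta_X$,

$$
U=\beta_0+X'\beta_X+N^{-1/2}Z\delta(\xi)+u,\qquad E[u\mid Z,X]=0.
$$

The moment $E[u^4\mid Z,X]$ is uniformly bounded, and $E[u^2\mid Z,X]-v(Z,\xi)\to0$ uniformly. The functions $\delta$ and $v$ are fixed, bounded and continuous, and $\inf v>0$.

No coefficient vector is assumed to be sparse, and $\pi$ need not be logistic. Under the LATE conditions, $E\delta(\xi)=\sqrt NB_N(\theta-\theta_0)$. A true null with a constant effect gives $\delta=0$ at any instrument strength. A nonzero $\delta$ describes local alternatives under strong identification, or fixed alternatives and heterogeneous effects under weak identification.

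We now define the limits. Let $G\sim N(0,1)$ be independent of $(Z,\xi)$, let $\bar\xi=(1,\xi')'$, and let $\|\cdot\|$ be the $L^2$ norm. The separation threshold is

$$
\tau^*=\min_{\gamma\in\mathbb R^{k+1}}E[T(\gamma)_+^2],\qquad T(\gamma)=-s(\gamma'\bar\xi+G).\tag{3.1}
$$

The minimum is attained because $0<\pi<1$. It lies in $(0,1/2]$ and equals $1/2$ when $\pi\equiv1/2$.

For $\tau<\tau^*$, Lemma A.2 provides unique constants $a_\tau\in\mathbb R^{k+1}$ and $\sigma_\tau,\lambda_\tau>0$, and random variables $\eta$ and $r$, such that

$$
\begin{gathered}
\eta=a_\tau'\bar\xi+\sigma_\tau G+\lambda_\tau r,\qquad r=Z-\Lambda(\eta),\\
E[r\bar\xi]=0,\qquad E[r\eta]=0,\qquad \lambda_\tau^2E[r^2]=\tau\sigma_\tau^2.
\end{gathered}\tag{3.2}
$$

Put $H=s/[\Lambda(s\eta)]_\varepsilon$. For $\tau>\tau^*$, put $H=s/(1-\varepsilon)$ and, by convention, $\eta=r=0$.

For $g\in L^2$, let $g_r$ be its projection on $r$, and let $g_\perp$ be its residual after projection on $(\bar\xi,\eta,r)$. Define

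$$
\mathsf Mg=g_r+(1-\tau)g_\perp,\qquad f=H+cs,\qquad c=\frac{2-E[s\,\mathsf MH]}{E[s\,\mathsf Ms]}.
$$

The denominator of $c$ is positive, since $E[sr]=E|r|>0$ below the threshold and $s_\perp\ne0$ above it. Finally, let

$$
\begin{aligned}
\mu&=E[Z\delta(\xi)\,\mathsf Mf],\\
V&=E[v\,(\mathsf Mf)^2]+\tau(1-\tau)\|f_\perp\|^2E[v],\\
\Omega&=(1-\tau)^2E[vH^2]+\tau(1-\tau)\|H\|^2E[v].
\end{aligned}\tag{3.3}
$$

**Theorem 3.1** (Limiting distribution). *Let Assumptions 3.1 and 3.2 hold with $\tau\neq\tau^*$. Then, for a standard normal $\mathcal N$,*

$$
AR\xrightarrow{d}\frac{(\mu+\sqrt V\mathcal N)^2}{\Omega},\qquad AR^c\xrightarrow{d}\Big(\frac\mu{\sqrt V}+\mathcal N\Big)^2.
$$

*Proof.* See Appendix B.1. ∎

**Remark 3.1.** The shift $\mu$ averages $\delta(\xi)$ with weights $E[Z\,\mathsf Mf\mid\xi]$, which have mean one. If $\pi$ is constant, these weights equal one. Hence $\mu=0$ under the null whenever $\delta$ or $\pi$ is constant, and then $AR^c$ has the nominal size. Otherwise, effect heterogeneity can shift both statistics under the null.

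Let $\mathcal R(\tau)=\mathbb P\{(\mu+\sqrt V\mathcal N)^2>z^2\Omega\}$ be the limiting rejection probability of $AR$, with $\pi$, $\delta$ and $v$ held fixed. Let $\sigma_Z^2=\min_aE(Z-a'\bar\xi)^2$, which is at most $1/4$.

**Theorem 3.2** (Shape of the rejection curve).

*(i) Let $\varepsilon=0$. As $\tau\uparrow\tau^*$,*

$$
V/\Omega\to1,\qquad\mu^2/V\to0,\qquad\log V=(\tau^*-\tau)^{-2+o(1)}.
$$

*In particular, $\mathcal R(\tau)\to\alpha$ for every $\delta$.*

*(ii) Let $\tau>\tau^*$, let $v$ be constant and let $\mu=0$. Then*

$$
\mathcal R(\tau)=2\Phi\Big(-\frac{z(1-\tau)\sigma_Z}{1-\varepsilon}\Big).
$$

*(iii) If $\varepsilon>0$, the left and right limits of $\mathcal R$ at $\tau^*$ coincide.*

*(iv) If $\varepsilon=0$, $\pi\equiv1/2$ and $v$ is constant, then $V/\Omega=1+\tau+o(\tau)$ as $\tau\downarrow0$.*

*Proof.* See Appendix B.2. ∎

Under the conditions of part (ii), the size of the unclipped 5 percent test therefore jumps at $\tau^*$ from 0.05 to at least $2\Phi(-z/2)\approx0.327$. Parts (i) and (iv) show that the fair-coin curve is not monotone. Part (iii) is a warning about clipping: just below $\tau^*$ the unclipped test has nearly the nominal size, while the clipped test already has nearly the distortion in part (ii).

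Theorem 3.2 lets $N$ grow before $\tau$ approaches $\tau^*$. The next result shows that the contrast does not depend on this order. It allows $p/N$ to approach $\tau^*$ at any rate and from either side.

**Theorem 3.3** (The critical case). *Let Assumptions 3.1 and 3.2 hold with $\tau=\tau^*$ and $\delta=0$. Suppose that $u\mid Z,X\sim N(0,v)$ for a constant $v$, that $\varepsilon=0$, and that $\alpha<0.083$. Let $\mathcal E_N$ be the event that the sample is not separated. Then*

$$
\begin{aligned}
\mathbb P(AR>z^2,\ \mathcal E_N)&\le\alpha\,\mathbb P(\mathcal E_N)+o(1),\\
\mathbb P(AR>z^2,\ \mathcal E_N^c)&=2\Phi\{-z(1-\tau^*)\sigma_Z\}\,\mathbb P(\mathcal E_N^c)+o(1).
\end{aligned}
$$

*Proof.* See Appendix B.3. ∎

At the threshold, all of the excess rejection thus comes from separated samples, which the researcher can recognize.

## 4 Numerical Illustration

Table 1 evaluates the limits for a fair-coin instrument. The four interior entries below the threshold come from numerical quadrature of (3.2) and (3.3). They are approximate, and no proof uses them.

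| $\tau$ | $\downarrow0$ | 0.101 | 0.197 | 0.260 | 0.316 | $\uparrow0.5$ | $\downarrow0.5$ | 0.75 |
|---|---|---|---|---|---|---|---|---|
| $V$ | 4 | 4.6 | 5.8 | 8.4 | 26 | $\infty$ | 8 | 16 |
| Size | 0.050 | 0.063 | 0.073 | 0.070 | 0.055 | 0.050 | 0.624 | 0.806 |

*Table 1. Limits for $\pi\equiv1/2$, $v=1$, $\varepsilon=0$ and $\alpha=0.05$.*

The baseline design of Ma (2023) has $\pi(\xi)=\Lambda(-0.08+\sqrt{5/9}\,\xi)$ in the limit, so $\sigma_Z\approx0.47$ and $\tau^*\approx0.46$. Table 2 compares Theorem 3.2(ii) with the rates reported there.

| $(N,p)$ | (50, 25) | (100, 50) | (50, 35) | (100, 75) | (50, 48) | (100, 98) |
|---|---|---|---|---|---|---|
| Limit | 0.644 | 0.644 | 0.782 | 0.817 | 0.971 | 0.985 |
| Lowest reported | 0.564 | 0.519 | 0.748 | 0.796 | 0.977 | 0.986 |
| Highest reported | 0.584 | 0.545 | 0.783 | 0.813 | 0.983 | 0.988 |

*Table 2. Limiting size, and the range over four instrument strengths in Table 1 of Ma (2023).*

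The agreement is close well above the threshold. At $p/N=0.5$ some samples of this size are not separated, and Theorem 3.3 then points to a lower rate. Below the threshold, the reported rates lie between 0.07 and 0.15, higher than the limits in Table 1. The comparison is only indicative, because the samples are small and that paper's implementation may differ from Algorithm 2.1.

## 5 Conclusion

The unregularized doubly robust AR test fails in different ways on the two sides of the separation threshold. Just below it, the test has the nominal size and no local power. Above it, the test overrejects severely, and clipping carries this overrejection across the threshold.

Our results use Gaussian covariates, a linear probability first stage, and an outcome regression that is linear up to local terms. Relaxing these conditions remains open. So does the exact rejection rate in nonseparated samples at the threshold, for which Theorem 3.3 gives only an upper bound.

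# Appendix

## A Useful Lemmas

All statistics depend on the covariates only through the column space of $(1,X)$. We may therefore take the design matrix to be $\mathbf X=[\Xi,\mathbf G]$. Here $\Xi$ has rows $\bar\xi_i'$, and $\mathbf G$ is an $N\times(p-k)$ standard normal matrix independent of $(Z,\Xi)$. The rows of $\mathbf X$ are almost surely in general position, so either the logit estimate exists or the sample is strictly separated.

For vectors, $|x|$ is the Euclidean norm, $\langle x,y\rangle_N=x'y/N$ and $|x|_N=|x|/\sqrt N$. Products such as $sq$ are coordinatewise. We write $\ell(m)=\log(1+e^{-m})$ and $L_N(y)=N^{-1}\sum_i\ell(s_iy_i)$. Fix a minimizer $\gamma^*$ in (3.1) and let $T^*=T(\gamma^*)$. The quadratic Wasserstein distance is $W_2$.

**Lemma A.1** (Gaussian comparison). *Let $\mathbf G,g,h$ have independent standard normal entries. Let $\mathcal S$ and $\mathcal T$ be compact and let $\varphi$ be continuous. Put*

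$$
\begin{aligned}
\mathcal G&=\min_{(b,y)\in\mathcal S}\max_{t\in\mathcal T}\{t'\mathbf Gb+\varphi(b,y,t)\},\\
\mathcal A&=\min_{(b,y)\in\mathcal S}\max_{t\in\mathcal T}\{|b|g't+|t|h'b+\varphi(b,y,t)\}.
\end{aligned}
$$

*Then $\mathbb P(\mathcal G<x)\le2\mathbb P(\mathcal A\le x)$. If the sets are convex and $\varphi$ is convex in $(b,y)$ and concave in $t$, then also $\mathbb P(\mathcal G>x)\le2\mathbb P(\mathcal A\ge x)$.*

This result is due to Gordon (1988) and Thrampoulidis, Oymak and Hassibi (2015). The form with the extra variable $y$ is in Miolane and Montanari (2021). We apply it conditionally on $(Z,\Xi)$.

**Lemma A.2** (Population fit). *Let $0<\tau<\tau^*$. System (3.2) has a unique solution with $\sigma_\tau,\lambda_\tau>0$. Its $\eta$ is the unique minimizer of $E\ell(s\eta)$ over the cone*

$$
\mathcal C=\{a'\bar\xi+\sigma G+\zeta:\ \sigma\ge0,\ \|\zeta\|\le\sqrt\tau\sigma\}.
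$$

*Moreover, $E[rG]=-\sqrt\tau\|r\|$, and $\bar\xi,G,r$ are linearly independent.*

**Lemma A.3** (Sample fit). *If $\tau>\tau^*$, the sample is separated with probability tending to one. If $\tau<\tau^*$, the logit estimate exists with probability tending to one. In that case the empirical law of $(Z_i,\xi_i,\hat\eta_i)$ converges in $W_2$, in probability, to the law of $(Z,\xi,\eta)$, and $N^{-1}\sum_i\hat H_i^4=O_P(1)$.*

For the last lemma, condition on $(Z,\Xi)$ and fix a diagonal matrix $\Gamma$ with entries in $[0,1]$. Put $C=\Pi-\tau I$ and

$$
\Delta(\Pi,x,y)=|y'Cx|+|x'C\Gamma Cx-N^{-1}\operatorname{tr}(\Gamma C^2)|.
$$

For $\eta\in\mathbb R^N$, let $\mathcal K(\eta)$ be the span of the columns of $\Xi$, of $\eta$, and of $r(\eta)=Z-\Lambda(\eta)$.

**Lemma A.4** (Reflection). *For each $\nu>0$ there is $c_\nu>0$ such that the following statements hold for all large $N$, uniformly in the objects that appear.*

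*(i) If $x$ is a fixed unit vector orthogonal to $\Xi$ and $y$ is fixed with $|y|\le1$, then $\mathbb P\{\Delta(\Pi,x,y)>\nu\}\le e^{-c_\nu N}$. The same holds when $s$ is appended to $\Xi$ and to $\mathbf X$.*

*(ii) Let $x(\cdot)$ and $y(\cdot)$ be continuous on an open set $O\subset\mathbb R^N$, with $|x|=1$, $|y|\le1$ and $x(\eta)\perp\mathcal K(\eta)$. Then, for every $K>0$,*

$$
\mathbb P\{\hat\eta\text{ exists},\ \hat\eta\in O,\ \max_i|\hat\eta_i|<K,\ \Delta(\Pi,x(\hat\eta),y(\hat\eta))>\nu\}\le e^{K-c_\nu N}.
$$

## B Proofs of the Main Results

### B.1 Proof of Theorem 3.1

Rescale $U$ so that $v\le1$. Let $\Gamma=\operatorname{diag}(v_i)$ with $v_i=v(Z_i,\xi_i)$. Limits of random quantities are in probability.

**Step 1 (diagonal entries).** The projection of a coordinate vector on the columns of $(\Xi,s)$ tends to zero uniformly over coordinates. Apply Lemma A.4(i) to the normalized residuals of these $N$ vectors and take a union bound. This gives $\max_i|\Pi_{ii}-\tau|\to0$. Since $C^2=(1-2\tau)\Pi+\tau^2I$,

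$$
N^{-1}\operatorname{tr}(\Gamma C^2)\to\tau(1-\tau)E[v].\tag{B.1}
$$

Let $\tilde M$ be the residual matrix of $[\mathbf X,s]$. It equals $(1-\tau)I-C$ for the enlarged design. The same argument for that design, with $y=\Gamma x$, gives

$$
\max_i\big|(\tilde M\Gamma\tilde M)_{ii}-(1-\tau)^2v_i-\tau(1-\tau)E[v]\big|\to0.\tag{B.2}
$$

**Step 2 (the weights).** Suppose that $\tau<\tau^*$. Let $g$ be a fixed linear combination of $H$ and $s$, and let $\hat g$ be its sample version. Let $\hat g_r$ be the projection of $\hat g$ on $\hat r=r(\hat\eta)$, and let $\hat g_\perp$ be its residual from $\mathcal K(\hat\eta)$. The logit score equations give $M\hat r=\hat r$, while $M\Xi=0$ and $M\hat\eta=0$. Therefore

$$
M\hat g=\{\hat g_r+(1-\tau)\hat g_\perp\}-C\hat g_\perp.\tag{B.3}
$$

By Lemma A.3, all sample second moments of $(\bar\xi_i,s_i,\hat\eta_i,\hat r_i,\hat H_i)$ converge, also when weighted by a bounded continuous function of $(Z_i,\xi_i)$. The largest entry of each of these vectors is $o_P(\sqrt N)$. The limiting Gram matrix of $(\bar\xi,\eta,r)$ is nonsingular by Lemma A.2. Hence the term in braces has the limiting weighted second moments of $\mathsf Mg$, its largest entry is $o_P(\sqrt N)$, and $|\hat g_\perp|_N\to\|g_\perp\|$.

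Apply Lemma A.4(ii) with $x=\hat g_\perp/|\hat g_\perp|$. Take $O$ to be the set on which $\mathcal K(\eta)$ has dimension $k+3$ and $\hat g_\perp\ne0$. If $\hat g_\perp=0$, there is nothing to bound. We may take $K=N^{3/4}$, because $|\hat\eta|=O_P(\sqrt N)$. For $y$, use the coordinate vectors and rescaled versions of $s$, of $Z\delta$, and of $\Gamma$ times the term in braces. With (B.1) and (B.3), we obtain

$$
\begin{gathered}
\langle s,M\hat g\rangle_N\to E[s\,\mathsf Mg],\qquad\langle Z\delta,M\hat g\rangle_N\to E[Z\delta\,\mathsf Mg],\qquad\max_i|(M\hat g)_i|=o_P(\sqrt N),\\
N^{-1}\hat g'M\Gamma M\hat g\to E[v(\mathsf Mg)^2]+\tau(1-\tau)\|g_\perp\|^2E[v].
\end{gathered}\tag{B.4}
$$

For $g=s$, Lemma A.4(i) gives (B.4) under the convention $\eta=r=0$, at every $\tau\in(0,1)$. This covers $\tau>\tau^*$, where $\hat H$ is a multiple of $s$. In both cases $\hat c\to c$, so

$$
\langle Z\delta,w\rangle_N\to\mu,\qquad N^{-1}w'\Gamma w\to V,\qquad\max_i|w_i|=o_P(\sqrt N).
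$$

Here $V>0$ because $E[s\,\mathsf Mf]=2$.

**Step 3 (the numerator).** By (2.1), $\sqrt N\bar\psi=\langle Z\delta,w\rangle_N+N^{-1/2}w'u$. Lyapunov's theorem shows that its conditional law given $(Z,\mathbf X)$ converges to $N(\mu,V)$.

**Step 4 (the denominators).** Let $d_i\ge0$ be functions of $(Z,\mathbf X)$ with $\sum_id_i=O_P(1)$ and $\max_id_i\to0$. We claim that

$$
\sum_id_i\hat u_i^2=\sum_id_i\{(1-\tau)^2v_i+\tau(1-\tau)E[v]\}+o_P(1).\tag{B.5}
$$

The vector $\hat u-\tilde Mu$ has bounded norm, so its contribution is negligible. The conditional variance of $u'\tilde M\operatorname{diag}(d)\tilde Mu$ is at most a constant times $\sum_id_i^2\to0$. Its conditional mean is given by (B.2). This proves (B.5).

Take $d_i=\hat H_i^2/N$ and note that $\langle\hat H,\hat u\rangle_N=O_P(N^{-1/2})$. Then $\hat\Omega\to\Omega$. Taking $d_i=1/N$ and $d_i=w_i^2/N$ gives $\hat V\to V$. Slutsky's theorem completes the proof. ∎

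### B.2 Proof of Theorem 3.2

Drop the subscript $\tau$ and set

$$
\gamma=a/\sigma,\qquad T=T(\gamma),\qquad L=\lambda/\sigma,\qquad m=s\eta,\qquad q=L\Lambda(-m).
$$

Then $0<q<L$, and (3.2) becomes

$$
m=\sigma(q-T),\qquad E[q^2]=\tau,\qquad E[qs\bar\xi]=0,\qquad E[qm]=0.
$$

These equations give $E[qT^*]=E[qT]=\tau$. Since $E[T_+^2]\ge\tau^*$, it follows that

$$
\tau^*-\tau=E(T_+^*-q)^2+2E[qT_-^*]\le E(T_+-q)^2+2E[qT_-].\tag{B.6}
$$

Note also that $m<0$ implies $T>q>L/2$. In Steps 1 to 3, $\tau\uparrow\tau^*$.

**Step 1 (the fit near the threshold).** By (B.6), $q\to T_+^*$ in $L^2$. As $T_+^*$ is unbounded, $L\to\infty$. Thus $m\to\infty$ in probability, and

$$
E[qm_-]=E[qm_+]\to\infty.\tag{B.7}
$$

It also follows that $\rho=|(a,\sigma)|\to\infty$. Take a subsequence along which $(a,\sigma)/\rho\to(a_0,\sigma_0)$. Then $m/\rho$ converges in $L^2$ to

$$
m_0=sa_0'\bar\xi+\sigma_0(sG+T_+^*).
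$$

We have $m_0\ge0$ and $E[T_+^*m_0]=0$. So $m_0$ vanishes on $\{T^*>0\}$, where it equals $s(a_0-\sigma_0\gamma^*)'\bar\xi$. This event has positive probability given $(s,\xi)$, so $a_0=\sigma_0\gamma^*$ and $\sigma_0>0$. Hence $\sigma\to\infty$ and $\gamma\to\gamma^*$. In particular, $T$ has uniformly sub-Gaussian tails.

By (B.7), eventually $1\le\sigma E[T^2;T>L/2]$, so $L=O(\sqrt{\log\sigma})$. Since $\sigma(T-L)\le-m\le\sigma T$, Gaussian integration over $G$ and Jensen's inequality give

$$
2\sigma^2-o(\sigma^2)\le\log E[e^{-2m}]\le O(\sigma^2).
$$

For $\varepsilon=0$ we have $|H|=1+e^{-m}$, and therefore $\log\|H\|^2\asymp\sigma^2$.

**Step 2 (return to the nominal level).** Let $\varepsilon=0$. Since $|H|\le2$ on $\{m\ge0\}$, any family $g$ that converges in $L^2$ satisfies

$$
\frac{|E[Hg]|}{\|H\|}\le\frac{2\|g\|}{\|H\|}+\|g1\{m<0\}\|\to0.\tag{B.8}
$$

Now $r/\|r\|=sq/\sqrt\tau$ converges in $L^2$. Also $\eta/\sigma\to sT_-^*$, which is not in the span of $\bar\xi$. Thus the span of $(\bar\xi,\eta,r)$ has an orthonormal basis that converges in $L^2$, and (B.8) gives $\|H-H_\perp\|=o(\|H\|)$.

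Further, $E[s\,\mathsf Ms]\ge(Eq)^2/\tau$ is bounded away from zero, so (B.8) with $g=s$ gives $c=o(\|H\|)$. Consequently, $f_\perp=H+o(\|H\|)$ and $\mathsf Mf=(1-\tau)H+o(\|H\|)$ in $L^2$. Substituting in (3.3) yields $V/\Omega\to1$ and $\log V\asymp\sigma^2$. Finally, (B.8) with $g=Z\delta$ gives $\mu^2/V\to0$.

**Step 3 (the rate).** It remains to show that $\tau^*-\tau=\sigma^{-1+o(1)}$. Let $K$ be a large constant multiple of $\sqrt{\log\sigma}$.

For the upper bound, use the right side of (B.6). On $\{m\ge0\}$ its integrand is at most $2qm/\sigma\le2L/\sigma$. On $\{m<0\}$ it equals $(T-q)^2$, and

$$
E(T-q)_+=\frac{E[m_-]}\sigma\le\frac{2E[qm_-]}{L\sigma}=\frac{2E[qm_+]}{L\sigma}\le\frac2\sigma.
$$

Hence $\tau^*-\tau\le2(L+K)/\sigma+E[T^2;T>K]\le\sigma^{-1+o(1)}$.

For the lower bound, note that $e^{-m}=q/(L-q)\le L$ on $\{m<0,\ T\le L-1\}$. This event contributes at most $L\log L\cdot\mathbb P(T>L/2)\to0$ to $E[qm_-]$. So (B.7) gives $\sigma E[T^2;T>L-1]\ge1$ eventually, and truncation gives

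$$
\mathbb P(T>L-1,\ |\bar\xi|\le K)\ge\frac1{2\sigma K^2}.
$$

Given $(s,\xi)$ with $|\bar\xi|\le K$, the probabilities of $T>L-1$ and $T^*>L+1$ are normal tails. Their arguments are $O(K)$ and differ by $o(K)$. The normal hazard rate at $x$ is at most $1+|x|$, so the ratio of the two tails is $e^{o(K^2)}=\sigma^{o(1)}$, uniformly. Since $q<L$, (B.6) gives

$$
\tau^*-\tau\ge\mathbb P(T^*>L+1)\ge\sigma^{-1-o(1)}.
$$

This proves (i).

**Step 4 (parts (ii) and (iii)).** Put $Q(g)=E[g\,\mathsf Mg]$. For constant $v$, (3.3) reduces to

$$
V/v=Q(f)=\frac4{Q(s)}+\min_tQ(H+ts),\qquad\Omega/v=(1-\tau)\|H\|^2.\tag{B.9}
$$

Above the threshold, $Q(s)=4(1-\tau)\sigma_Z^2$ and the minimum is zero. This proves (ii).

For $g=s$ and $\tau<\tau^*$, the limits in (B.4) were derived in two ways. They must therefore equal their values under the convention $\eta=r=0$, which are continuous in $\tau$. In particular, $Q(s)=4(1-\tau)\sigma_Z^2$ on both sides of the threshold. If $\varepsilon>0$, then $H$ is bounded, and $m\to\infty$ implies $H\to s/(1-\varepsilon)$ in $L^2$ as $\tau\uparrow\tau^*$. Then $\|f-2s/Q(s)\|\to0$, so each of $\mu$, $V$ and $\Omega$ has equal limits from the two sides. This proves (iii).

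**Step 5 (part (iv)).** Symmetry and uniqueness give $a=0$. We have $E\ell(m)\le\log2$ because $0\in\mathcal C$. Since $\ell$ is 1-Lipschitz and $\ell(x)=\log2-x/2+\log\cosh(x/2)$,

$$
E\log\cosh(\sigma G/2)\le\sqrt\tau\sigma.
$$

The left side divided by $\sigma$ is positive and increasing in $\sigma$, so $\sigma\to0$ as $\tau\downarrow0$. Hence $\|r\|\to1/2$, $\lambda\sim2\sqrt\tau\sigma$, $E[m]\sim\lambda/2$ and $E[m^2]\sim\sigma^2$.

Expanding $0=E[m\Lambda(-m)]=E[m]/2-E[m^2]/4+O(\sigma^3)$ gives $\lambda\sim\sigma^2\sim4\tau$. Therefore

$$
\|H\|^2=4-4E[m]+3E[m^2]+o(\tau)=4+4\tau+o(\tau).
$$

Also, $\|H-2s+\eta\|=\|e^{-m}-1+m\|=O(\tau)$ and $\mathsf M\eta=0$, so the minimum in (B.9) is $O(\tau^2)$. With $Q(s)=1-\tau$, we get $V/\Omega=1+\tau+o(\tau)$. ∎

### B.3 Proof of Theorem 3.3

On $\mathcal E_N^c$ the statistic equals the one computed with $\hat H=s$. Appendix B.1 gives the limit of the conditional law of that statistic given $(Z,\mathbf X)$, at every $\tau$. This proves the second claim. The statements below hold on $\mathcal E_N$, outside an event of vanishing probability. Take $v=1$.

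**Step 1 (the logit residuals).** Let $m_i=s_i\hat\eta_i$ and $q_i=L\Lambda(-m_i)$, with $L$ chosen so that $|q|_N^2=\tau^*$. The score equations say that $\mathbf X'(sq)=0$.

Fix $\nu>0$. Consider all $q\ge0$ with $|q|_N^2=\tau^*$ and $\Xi'(sq)=0$ whose empirical law is at $W_2$ distance at least $\nu$ from the law of $T_+^*$. Apply Lemma A.1, transposed, to the minimum of $|\mathbf G'(sq)|$ over this set, writing the norm as a maximum over the unit sphere. With $T_i^*=-s_i(\gamma^{*\prime}\bar\xi_i+g_i)$, the auxiliary objective divided by $N$ is

$$
\frac{|q||h|+g'(sq)}N\ge\tau^*-\langle q,T_+^*\rangle_N-o_P(1)=\tfrac12|q-T_+^*|_N^2-o_P(1).
$$

This is bounded away from zero, so no such $q$ solves the score equations. The empirical law of the actual $q$ therefore converges in $W_2$ to the law of $T_+^*$.

**Step 2 (the weights explode).** Step 1 implies $L>\max_iq_i\to\infty$. Let $S=\{i:m_i<0\}=\{i:q_i>L/2\}$. Then $|S|/N\le4\tau^*/L^2\le2/L^2$.

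A positive fraction of the $q_i$ lie in $[1,2]$, and their $m_i$ tend to infinity. Since $\sum_iq_im_i=0$ and $q_i<L$, we get $N^{-1}\sum_S|m_i|\ge1/L$. Hölder's inequality then gives

$$
N^{-1}\sum_Sm_i^4\ge L^{-4}(N/|S|)^3\ge L^2/8.
$$

Thus $|\hat H|_N\to\infty$. As $|\hat H_i|\le2$ outside $S$, the unit vector $\bar H=\hat H/|\hat H|$ has $|\bar H_{S^c}|\to0$.

**Step 3 (the residuals on $S$).** We claim that $\tilde M_{SS}-(1-\tau^*)I\to0$ in operator norm. Take a $1/4$-net of the unit sphere on each set of $\lfloor\phi N\rfloor$ coordinates. There are at most $(9e/\phi)^{\phi N}$ net points in all. Their squared projections on $(\Xi,s)$ are uniformly $O_P(\sqrt\phi)$, by the Cauchy–Schwarz inequality. For given $\nu$ and small $\phi$, Lemma A.4(i) and a union bound give $|x'\tilde Mx-(1-\tau^*)|\le2\nu$ at every net point. The claim follows because $|S|/N\to0$.

**Step 4 (self-normalization).** Given $(Z,\mathbf X)$, the vector $\zeta=\tilde M_{SS}^{-1/2}\hat u_S$ is standard normal. Write

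$$
AR=\frac{(N\hat\beta_Z/|\hat H|+\bar H'\hat u)^2}{\sum_i\bar H_i^2\hat u_i^2-(\bar H'\hat u)^2/N}.
$$

Since $\sqrt N\hat\beta_Z=O_P(1)$, the first term in the numerator vanishes. By Steps 2 and 3 and a conditional second-moment bound, we may replace $\hat u$ by $\sqrt{1-\tau^*}\zeta$ on $S$ and by zero elsewhere.

The sum $\sum_S\bar H_i^2\zeta_i^2$ is bounded away from zero in probability, because its Laplace transform at $t$ is at most $(1+2t|\bar H_S|^2)^{-1/2}$. Hence

$$
AR=\frac{(\sum_S\bar H_i\zeta_i)^2}{\sum_S\bar H_i^2\zeta_i^2}+o_P(1).
$$

Up to $o_P(1)$, this is the squared Student statistic of $N$ independent centered normal variables, those outside $S$ having variance zero. For such variables, with arbitrary variances not all zero, the two-sided Student test has size at most its nominal level whenever that level is at most $0.083$ (Bakirov and Székely, 2006; Ibragimov and Müller, 2010, Theorem 1). Apply this at levels slightly above $\alpha$ and let them decrease to $\alpha$. ∎

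### B.4 Proof of Lemma A.2

Let $\omega=a'\bar\xi+\sigma G$ with $\sigma\ge0$ and $(a,\sigma)\ne0$. Then $\|(s\omega)_-\|>\sqrt\tau\sigma$. For $\sigma>0$ this follows from $\tau<\tau^*$, and for $\sigma=0$ from $0<\pi<1$. For large $K$, the variable $q=\min\{1,(s\omega)_-/K\}$ therefore satisfies $-E[qs\omega]>\sqrt\tau\sigma\|q\|$.

By compactness and homogeneity, there are finitely many $q_j$ with values in $[0,1]$, and a constant $c_0>0$, such that

$$
\max_j\{-E[q_js\omega]-\sqrt\tau\sigma\|q_j\|\}\ge c_0|(a,\sigma)|\quad\text{for all }a\text{ and all }\sigma\ge0.\tag{B.10}
$$

Since $\ell(m)\ge-q_jm$, the objective is at least $c_0|(a,\sigma)|$ on $\mathcal C$. Weak compactness gives a minimizer $\eta=a'\bar\xi+\sigma G+\zeta$, and strict convexity makes $\eta$ unique.

With $r=Z-\Lambda(\eta)$, optimality on the cone is equivalent to

$$
E[r\eta]=0,\qquad E[r\bar\xi]=0,\qquad E[rG]+\sqrt\tau\|r\|\le0.
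$$

The last condition excludes $\sigma=0$, for then $r$ would be independent of $G$. Now

$$
0=E[r\eta]=\sigma E[rG]+E[r\zeta]\le\sigma(E[rG]+\sqrt\tau\|r\|)\le0.
$$

Equality forces $E[rG]=-\sqrt\tau\|r\|$ and $\zeta=\lambda r$ with $\lambda=\sqrt\tau\sigma/\|r\|$. This gives (3.2).

Conversely, any solution of (3.2) satisfies the optimality conditions, so it has the same $\eta$ and $r$. Since $r$ is bounded and not constant, $\bar\xi,G,r$ are linearly independent, and the coefficients are unique. ∎

### B.5 Proof of Lemma A.3

**Step 1 (separation).** Let $\tau>\tau^*$. By the minimax theorem, some $b$ with $|b|\le1$ makes every entry of $s(\Xi\gamma^*+\mathbf Gb)$ positive provided that

$$
\min_{q\ge0,\ |q|=1}\{|\mathbf G'(sq)|+(sq)'\Xi\gamma^*\}>0.
$$

With $T_i^*$ as in Appendix B.3, the auxiliary value in Lemma A.1 is at least $|h|-|T_+^*|=\sqrt N\{\sqrt\tau-\sqrt{\tau^*}+o_P(1)\}$. This proves the first claim.

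**Step 2 (existence).** Let $\tau<\tau^*$ and $\rho=3/c_0$. Choose $\rho'>\|\eta\|$ so that, with probability tending to one, $|\mathbf X\beta|_N\le\rho'$ for all $|\beta|\le\rho$. Write $\beta=(a,b)$ and $\sigma=|b|$.

We apply Lemma A.1 to the minimum of $L_N(y)+|\mathbf X\beta-y|_N$ over compact subsets of $\{|\beta|\le\rho,\ |y|_N\le\rho'\}$, with $\mathcal T$ the ball of radius $N^{-1/2}$. After minimization over the direction of $b$, the auxiliary objective is, uniformly up to $o_P(1)$,

$$
J=L_N(y)+(|\zeta|_N-\sqrt\tau\sigma)_+,\qquad\zeta=y-\Xi a-\sigma g.
$$

Evaluate each $q_j$ at $(Z_i,\xi_i,g_i)$. Then $J\ge-\langle q_j,s(\Xi a+\sigma g)\rangle_N-\sqrt\tau\sigma|q_j|_N$, so (B.10) gives $J\ge3-o_P(1)$ on $|\beta|=\rho$. With probability tending to one, $L_N(\mathbf X\beta)\ge2$ on this sphere. Since $L_N(0)=\log2$, convexity places the logit estimate inside it.

**Step 3 (the empirical law).** Let $F=E\ell(s\eta)$. Let $\eta^\circ$ and $r^\circ$ be $\eta$ and $r$ evaluated at $(Z_i,\xi_i,g_i)$. At $(a_\tau,\sigma_\tau,\eta^\circ)$ we have $J\to F$. Since $L_N$ is 1-Lipschitz in $|\cdot|_N$, the convex part of Lemma A.1 gives $L_N(\hat\eta)\le F+o_P(1)$.

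Next put $d=|\zeta|_N-\sqrt\tau\sigma$. Convexity gives $L_N(y)\ge L_N(\eta^\circ)-\langle r^\circ,y-\eta^\circ\rangle_N$. By Lemma A.2 and the law of large numbers, uniformly,

$$
J-F\ge\{|r^\circ|_N|\zeta|_N-\langle r^\circ,\zeta\rangle_N\}+\{d_+-\|r\|d\}-o_P(1).
$$

Both braces are nonnegative, and $0<\|r\|<1$. So if $J-F$ is small, then $d$ is small and $\zeta$ is close to $\sqrt\tau\sigma r^\circ/\|r\|$ in $|\cdot|_N$. By the uniform law of large numbers, $L_N(y)$ is then close to

$$
E\ell\{s(a'\bar\xi+\sigma G+\sqrt\tau\sigma r/\|r\|)\}.
$$

By Lemma A.2, this continuous function of $(a,\sigma)$ attains its minimum $F$ only at $(a_\tau,\sigma_\tau)$. Thus for each $\nu>0$ there is $\nu'>0$ such that, with probability tending to one, $J\le F+\nu'$ implies $|y-\eta^\circ|_N<\nu$.

Now apply Lemma A.1 on the set where the empirical law of $(Z_i,\xi_i,y_i)$ is at $W_2$ distance at least $2\nu$ from the law of $(Z,\xi,\eta)$. The minimum there exceeds $F+\nu'/2$ with probability tending to one, so $\hat\eta$ is not in that set.

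**Step 4 (the fourth moment).** Let $\hat\beta_{-i}$ minimize the loss without unit $i$ over $|\beta|\le\rho$. It is independent of the row $\mathbf X_i$. Deleting one term changes $L_N$ on this ball by $O_P(N^{-1/2})$, uniformly in $i$. By Step 2, with probability tending to one every $\hat\beta_{-i}$ is an unconstrained minimizer.

Comparing the two minimization problems then gives $\ell(s_i\hat\eta_i)\le\ell(s_i\mathbf X_i'\hat\beta_{-i})$. Hence $|\hat H_i|\le1+\exp|\mathbf X_i'\hat\beta_{-i}|$. Finally, $E\exp(4|\mathbf X_i'\hat\beta_{-i}|)\le2e^{4\rho+8\rho^2}$, and Markov's inequality applies. ∎

### B.6 Proof of Lemma A.4

**Step 1 (a random reflection).** Fix $\Pi$, $y$, a subspace $\mathcal K$ of dimension at most $k+3$, and a unit vector $x\perp\mathcal K$. Draw $x^*$ uniformly from the unit sphere of $\mathcal K^\perp$. Let

$$
R=I-2nn',\qquad n=\frac{x-x^*}{|x-x^*|}.
$$

This reflection exchanges $x$ and $x^*$ and fixes $\mathcal K$ pointwise. We claim that

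$$
\mathbb P_{x^*}\{\Delta(R\Pi R,x,y)>\nu\}\le e^{-c_\nu N}.\tag{B.11}
$$

Put $t=Cx^*$, so that $RCRx=Rt$. Each of

$$
x'x^*,\qquad x't,\qquad y't,\qquad x^{*\prime}t,\qquad t'\Gamma t-N^{-1}\operatorname{tr}(\Gamma C^2)
$$

is a 2-Lipschitz function of $x^*$. Each has mean $o(1)$ uniformly, because $\operatorname{tr}C=o(N)$ and $\mathcal K$ has bounded dimension. By concentration on the sphere, all five are smaller than any fixed constant outside an exponentially unlikely event.

When they are small, so is $|Rt-t|=2|n't|$. Moreover, $RC^2R-C^2$ has rank at most two and bounded norm, so the trace in $\Delta$ changes by $O(1)$. This proves (B.11).

For (i), take $\mathcal K$ to be the column space of $\Xi$. Given $x^*$, the matrix $R\mathbf X=[\Xi,R\mathbf G]$ has the law of $\mathbf X$, so (B.11) gives the claim. Appending $s$ changes nothing in this argument.

**Step 2 (a change of variables).** For (ii), let $\beta=(a,b)$ range over $\mathbb R^{p+1}$. Write $\eta=\mathbf X\beta$, $r=r(\eta)$ and $W=\operatorname{diag}\Lambda'(\eta_i)$. By strict convexity of the loss, $\beta\mapsto\mathbf X'r$ is a diffeomorphism onto an open set. Its absolute Jacobian is $\mathcal J=\det(\mathbf X'W\mathbf X)$.

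Let $\varphi_\iota$ be the uniform density on the ball of radius $\iota$ about zero. Define a measure on $(\mathbf G,\beta,x^*)$ by

$$
d\mathcal Q=\varphi_\iota(\mathbf X'r)\,\mathbb P(d\mathbf G)\,d\beta\,\operatorname{Unif}_\eta(dx^*),
$$

where $\operatorname{Unif}_\eta$ is the uniform law on the unit sphere of $\mathcal K(\eta)^\perp$. The change of variables gives $\int\mathcal J\,d\mathcal Q\le1$.

Let $\mathcal B$ be the set of $(\mathbf G,\beta)$ with $\eta\in O$, $\max_i|\eta_i|<K$ and $\Delta(\Pi,x(\eta),y(\eta))>\nu$. Its sections in $\beta$ are open. So if the logit estimate exists and lies in the section, then $\int1_{\mathcal B}\,\mathcal J\varphi_\iota(\mathbf X'r)\,d\beta=1$ for all small $\iota$. By Fatou's lemma, the probability in (ii) is at most

$$
\liminf_{\iota\downarrow0}\int1_{\mathcal B}\,\mathcal J\,d\mathcal Q.\tag{B.12}
$$

**Step 3 (invariance).** On $\{\eta\in O\}$, let $R$ be the reflection that exchanges $x(\eta)$ and $x^*$. The map $\mathbf G\mapsto R\mathbf G$ leaves $\eta$ and $\mathbf X'r$ unchanged, because $R$ fixes $\Xi$, $\eta$ and $r$.

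The map also preserves $\mathcal Q$. To see this, fix $\beta$ with $b\ne0$ and condition on $\mathbf Gb$ and $x^*$, which determine $R$. The vector $\mathbf Gb=\eta-\Xi a$ is fixed by $R$. Under $\mathbb P$, the remainder $\mathbf G(I-bb'/|b|^2)$ is independent of $\mathbf Gb$ and has a rotation-invariant law. The factor $\varphi_\iota(\mathbf X'r)$ is unchanged.

**Step 4 (the determinant).** Choose an orthonormal basis $[Q_0,e_0]$ of the column space of $\mathbf X$ with $Q_0'n=0$. Its image under $R$ is the orthonormal system $[Q_0,Re_0]$. By the Schur complement formula,

$$
\frac{\det(\mathbf X'RWR\mathbf X)}{\det(\mathbf X'W\mathbf X)}=\frac{\min_d(Re_0-Q_0d)'W(Re_0-Q_0d)}{\min_d(e_0-Q_0d)'W(e_0-Q_0d)}\le\frac{\max_iW_{ii}}{\min_iW_{ii}}.
$$

Since $e^{-|t|}/4\le\Lambda'(t)\le1/4$, this ratio is at most $e^K$ when $\max_i|\eta_i|<K$. Step 3 therefore gives

$$
\int1_{\mathcal B}\,\mathcal J\,d\mathcal Q\le e^K\int1\{\eta\in O,\ \Delta(R\Pi R,x,y)>\nu\}\,\mathcal J\,d\mathcal Q\le e^{K-c_\nu N}.
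$$

The last inequality integrates over $x^*$ first, using (B.11), and then uses $\int\mathcal J\,d\mathcal Q\le1$. Together with (B.12), this proves (ii). ∎
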